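# Exact Empirical Bayes Likelihood of Fully Connected Boltzmann Machines for Arbitrary Small Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the empirical Bayes likelihood function (the log evidence per spin and per data point) of a fully connected Boltzmann machine with $n$ Ising spins and a uniform field, up to an error that vanishes as $n\to\infty$. The result holds at every field and coupling strength, including the spin-glass phase, for Gaussian and Laplace priors on the couplings. It is uniform over all datasets of size $N\le n^\theta$, for any fixed $\theta<1/6$, so the data need not come from the model. The answer is a Parisi-type variational formula in which $N$ negative replicas are distributed among several classes. Below an explicit coupling threshold it reduces to a replica-symmetric expression. At zero field that expression is linear in the prior variance, so a weak-coupling expansion of it cannot locate the maximizer. Some restriction on $N$ is necessary: the formula fails at $N=2n$.

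## I. INTRODUCTION

A Boltzmann machine [1] is an Ising model whose parameters are fitted to data, a task known in physics as the inverse Ising problem. When the data are too few to determine the couplings, one can place a prior on them and estimate only its hyperparameters. The empirical Bayes method [2] does this by maximizing the evidence, the probability of the data after the couplings have been integrated out.

Yasuda and Obuchi [3] studied this problem for fully connected machines. They wrote the evidence of $N$ data points as a moment of order $-N$ of a partition function, and evaluated it by a replica-symmetric Plefka expansion to second order. Their estimator is accurate only for particular dataset sizes and deteriorates in the spin-glass phase. They also left open the case of data that do not come from the model. Behind these difficulties lies one question: what is the function that the expansion approximates?

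For spherical spins, Tulinski *et al.* [4] computed the evidence by the replica method, and pointed out that random matrix theory is unavailable for binary spins. Negative replica numbers have a long history in physics [5,6]. On the rigorous side, Talagrand [7] computed the moments of nonnegative order of the Sherrington–Kirkpatrick partition function, and Chen *et al.* [8] treated orders in $(0,1)$ for general mixed models. Chen and Issa [9] obtained quenched free energies with Mattis interactions. These results do not give the evidence. Its order is negative and may grow with $n$, and the data create competing states that the posterior must suppress simultaneously.

In this study we prove a formula for the evidence that is valid at every temperature and for every dataset with $N\le n^\theta$, $\theta<1/6$. The proof uses Guerra's interpolation [10], the Aizenman–Sims–Starr scheme [11], and Panchenko's theory of the Ghirlanda–Guerra identities [12]. To these we add three uses of the log-concavity of the posterior:

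- It replaces the competition between states by a minimization over weights.
- It makes the cavity order parameters stable, which allows $N$ to grow and every site to have a different column of data.
- It shows that one order parameter per class is enough.

Section II states the formula and Sec. III derives it. Section IV treats explicit cases, and Sec. V discusses what remains open. The appendices contain the standard tools and the two longer proofs.

## II. BOLTZMANN MACHINE AND EMPIRICAL BAYES LIKELIHOOD

### A. Model and prior distributions

For $\sigma\in\{-1,+1\}^n$, let
$$P(\sigma\mid H,J)\propto\exp\Big(H\sum_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).\tag{1}$$
Under the prior, $J_{ij}=\sqrt{\gamma/n}\,\vartheta_{ij}$. The $\vartheta_{ij}$ are i.i.d. with a fixed law having mean zero, variance one, and $\mathbb E e^{\delta|\vartheta|}<\infty$ for some $\delta>0$. This covers the Gaussian and Laplace priors of Ref. [3]. For data $\xi^1,\dots,\xi^N\in\{-1,+1\}^n$, the empirical Bayes likelihood function is
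$$L_{\rm EB}(H,\gamma)=\frac1{nN}\ln\mathbb E\prod_{a=1}^NP(\xi^a\mid H,J).\tag{2}$$
We write $\tau_i=(\xi_i^1,\dots,\xi_i^N)$ for the column of data at site $i$, and set
$$M=\frac1{nN}\sum_{i,a}\xi_i^a,\qquad \Xi=\frac1n\sum_i\tau_i\tau_i^{\top}.$$

### B. Variational formula

Let $\zeta$ be a distribution function on $[0,1]$, and let $\Phi_\zeta(t,x)$ solve the Parisi equation
$$\partial_t\Phi+\frac\gamma2\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\ln2\cosh x.\tag{3}$$
Take weights $x_1,\dots,x_K>0$ and a law $\mu$ on $\mathbb R^K$ with finite mean. For a positive semidefinite $K\times K$ matrix $Q$ with $Q_{kk}\le1$, and for $\zeta_1,\dots,\zeta_K$, define
$$\begin{aligned}\mathcal P_\mu(Q,\zeta)={}&\mathbb E_{h\sim\mu}\ln\mathbb E_{z\sim\mathcal N(0,\gamma Q)}\exp\Big[-\sum_kx_k\Phi_{\zeta_k}(Q_{kk},h_k+z_k)\Big]\\&-\frac\gamma4\sum_{k,l}x_kx_lQ_{kl}^2+\frac\gamma2\sum_kx_k\int_{Q_{kk}}^1t\zeta_k(t)\,dt.\end{aligned}\tag{4}$$
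We then set
$$\mathcal L(H,\gamma)=HM+\frac{\gamma}{4N}\operatorname{tr}\Xi^2+\frac1N\inf_{K,x,u}\max_{Q,\zeta}\Big[\frac\gamma2\sum_kx_k|u_k|^2+\mathcal P_\mu(Q,\zeta)\Big].\tag{5}$$
The infimum runs over $K\ge1$, weights with $\sum_kx_k=N$, and vectors $u_k\in[-1,1]^N$. The law $\mu$ is the empirical law, over the sites $i$, of $(H+\gamma u_k\cdot\tau_i)_{k\le K}$.

**Theorem 1.** *Fix $\theta<1/6$ and a compact set $\mathcal K\subset\mathbb R\times[0,\infty)$. As $n\to\infty$,*
$$\sup_{N\le n^\theta}\ \sup_{\xi^1,\dots,\xi^N}\ \sup_{(H,\gamma)\in\mathcal K}\big|L_{\rm EB}(H,\gamma)-\mathcal L(H,\gamma)\big|\longrightarrow0.$$

The function $\mathcal L$ depends on $n$ and the data only through the empirical law of the columns. Every empirical Bayes estimate over $\mathcal K$ maximizes it up to $o(1)$. Informally, class $k$ consists of $x_k$ negative replicas whose overlaps with the data are $u_k$. The matrix $Q$ couples the classes, and $\zeta_k$ describes replica-symmetry breaking within a class.

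## III. STATISTICAL MECHANICAL ANALYSIS

The prior is Gaussian until Sec. III D. The case $\gamma=0$ is immediate, so we assume $\gamma>0$. Constants $C$ and all $o(\cdot)$ terms are uniform on $\mathcal K$.

### A. Joint negative moments

Let $g_{ij}$ be independent standard Gaussians, and put
$$X(\sigma)=\sqrt{\frac{\gamma}{2n}}\sum_{i,j}g_{ij}\sigma_i\sigma_j,\qquad Z(h)=\sum_\sigma e^{X(\sigma)+h\cdot\sigma}.$$
Up to a term independent of $\sigma$, $X$ is the interaction in Eq. (1). Its covariance is $\frac{\gamma n}2R^2$, where $R=\sigma\cdot\sigma'/n$. For fields $h^k=(h_{ik})_{i\le n}$ and weights with $\sum_k x_k=N$, define
$$\Lambda_n=\ln\mathbb E\prod_kZ(h^k)^{-x_k}.$$
Let $\mu$ be the empirical law of the vectors $(h_{ik})_{k\le K}$.

**Theorem 2.** *Fix $0<\theta'<1/6$ and let $b=n^{\theta'}$. Uniformly over $K$, weights with $1\le N\le b$, and fields with $|h_{ik}|\le b$,*
$$0\le\frac{\Lambda_n}{n}-\max_{Q,\zeta}\mathcal P_\mu(Q,\zeta)\le o(N).$$

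The proof passes through a larger family of order parameters. A *structure* is a measure $\nu$ on triples $c=(k,v,\zeta)$, with $v$ in the unit ball of $\ell^2$, that gives mass $x_k$ to the label $k$. Let $\eta$ be a standard Gaussian sequence and put $a_c=h_k+\sqrt\gamma\,\eta\cdot v$. Define
$$F=\int\Phi_\zeta(|v|^2,a_c)\,d\nu,\qquad\psi(\nu,h)=\ln\mathbb E_\eta e^{-F},$$
$$U(\nu)=\frac\gamma4\iint(v\cdot v')^2d\nu\,d\nu-\frac\gamma2\int\!\!\int_{|v|^2}^1t\zeta(t)\,dt\,d\nu,$$
and $\mathcal P_\mu(\nu)=\mathbb E_{h\sim\mu}\psi(\nu,h)-U(\nu)$. With one atom per label, this is Eq. (4) with $Q_{kl}=v_k\cdot v_l$.

By Gaussian interpolation, moving each $(v,\zeta)$ to $(v',\zeta')$ changes $\mathcal P_\mu$ by at most $CN\int(|v-v'|+\|\zeta-\zeta'\|_1)d\nu$. Moving $h$ to $h'$ changes it by at most $\sum_kx_k\mathbb E|h_k-h_k'|$.

Theorem 2 follows from three statements.

**Proposition 1.** *For all fields and every structure, $\Lambda_n\ge n\mathcal P_\mu(\nu)$.*

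**Proposition 2.** *Under the assumptions of Theorem 2, $\Lambda_n\le n\sup_\nu\mathcal P_\mu(\nu)+o(nN)$.*

**Proposition 3.** *For every $\mu$ with finite mean and $N\ge1$, $\sup_\nu\mathcal P_\mu(\nu)=\max_{Q,\zeta}\mathcal P_\mu(Q,\zeta)$.*

Propositions 2 and 3 are proved in Appendices B and C.

### B. Interpolation bound

We prove Proposition 1. By continuity we may assume that $\nu=\sum_cx_c\delta_c$ has finite support and that each $\zeta_c$ is a step function with values in $(0,1)$ on $[|v_c|^2,1)$.

To each atom attach an independent cascade, with weights $\omega_\alpha$, overlaps $r_{\alpha\alpha'}$ and fields $z_i^c(\alpha)$, $Y^c(\alpha)$ as in Appendix A. Let the Gaussian vectors $(\bar z_i^c)_c$ be independent over $i$, with covariance $\gamma v_c\cdot v_{c'}$. Let $(\bar Y^c)_c$ be Gaussian with covariance $\frac{\gamma n}2(v_c\cdot v_{c'})^2$. Define
$$F_c(t)=\mathbb E_c\ln\sum_{\sigma,\alpha}\omega_\alpha\exp\Big\{\sqrt t\,[X(\sigma)+\bar Y^c+Y^c(\alpha)]+\sum_i\sigma_i\big[h_{ik}+\sqrt{1-t}\,(\bar z_i^c+z_i^c(\alpha))\big]\Big\},$$
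where $\mathbb E_c$ averages only over the cascade and its fields. For $\varphi(t)=\ln\mathbb E\exp(-\sum_cx_cF_c(t))$, Gaussian integration by parts gives
$$\varphi'(t)=\frac{\gamma n}4\,\mathbb E'\Big[\sum_cx_c\mathbb E_c\big\langle(R-r_{\alpha\alpha'})^2\big\rangle_c+\sum_{c,c'}x_cx_{c'}\mathbb E_c\mathbb E_{c'}\big\langle(R-v_c\cdot v_{c'})^2\big\rangle_{c,c'}\Big]\ge0.$$
Here $\mathbb E'$ is tilted by $\exp(-\sum_c x_cF_c)$. In the second sum the two replicas use independent cascades, also when $c=c'$. By Eq. (A1), $\varphi(0)=n\mathbb E_\mu\psi(\nu,h)$ and $\varphi(1)=\Lambda_n+nU(\nu)$. ∎

### C. Evaluation for the Gaussian prior

A Gaussian shift absorbs the factor $\exp\sum_aX(\xi^a)$ in Eq. (2), giving
$$L_{\rm EB}=HM+\frac\gamma{4N}\operatorname{tr}\Xi^2+\frac1{nN}\ln\mathbb E\tilde Z^{-N},\tag{6}$$
$$\tilde Z=\sum_\sigma\exp\Big(X(\sigma)+H\sum_i\sigma_i+\frac{\gamma n}2|r(\sigma)|^2\Big),\qquad r(\sigma)=\frac1n\sum_i\sigma_i\tau_i.$$
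For $u\in[-1,1]^N$ let
$$Y_u=\ln Z\big((H+\gamma u\cdot\tau_i)_i\big)-\frac{\gamma n}2|u|^2.$$
Choose $\theta'\in(\max(\theta,0),1/6)$, so that these fields are bounded by $b$ for large $n$.

Since $|r|^2=2u\cdot r-|u|^2+|u-r|^2$, we have $\ln\tilde Z\ge Y_u$ for every $u$. Hence $\mathbb E\tilde Z^{-N}\le\mathbb E\exp(-\sum_kx_kY_{u_k})$ for all admissible $x,u$. Theorem 2 then gives $L_{\rm EB}\le\mathcal L+o(1)$.

Conversely, let $u_1,\dots,u_K$ be a grid of mesh $1/b$, with $K\le(3b)^N$, and write $Y_k=Y_{u_k}$. The same identity gives
$$\ln\tilde Z\le\max_kY_k+\ln K+\frac{\gamma nN}{2b^2}=\max_kY_k+o(n).$$
Let $x^*$ minimize $\phi(x)=\ln\mathbb E\exp(-\sum_kx_kY_k)$ over $x_k\ge0$ with $\sum_k x_k=N$, and let $\mathbb E_*$ be the corresponding tilted expectation. By optimality, $\mathbb E_*Y_k$ attains its maximum over $k$ at every $k$ with $x_k^*>0$.

Each $Y_k$ is convex and $\sqrt{\gamma n/2}$-Lipschitz in $g$. The tilted law is therefore log-concave relative to the Gaussian, and concentration gives $\mathbb E_*\max_k(Y_k-\mathbb E_*Y_k)\le\sqrt{\gamma n\ln K}=o(n)$. By Jensen's inequality,
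$$\ln\mathbb Ee^{-N\max_kY_k}\ge\phi(x^*)-\mathbb E_*\Big[N\max_kY_k-\sum_kx_k^*Y_k\Big]\ge\phi(x^*)-o(nN).$$
Proposition 1, applied to $\phi(x^*)$, gives $L_{\rm EB}\ge\mathcal L-o(1)$.

### D. Evaluation for the Laplace and other priors

We replace the couplings one at a time, as in the usual universality argument [13]. Let $f(t)$ be the likelihood of the data as a function of one coupling, with the others fixed. The first three derivatives of $\ln f$ are bounded by $2N$. Hence $|f''|\le CN^2f$ and $|f'''(t)|\le CN^3f(0)e^{2N|t|}$, so
$$\mathbb Ef(J_{ij})=f(0)\Big[1+\frac{\gamma f''(0)}{2nf(0)}+O(N^3n^{-3/2})\Big].$$
Each replacement multiplies the evidence by $1+O(N^3n^{-3/2})$. In total $L_{\rm EB}$ changes by $O(N^2/\sqrt n)=o(1)$. This completes the proof of Theorem 1. ∎

## IV. EXPLICIT CASES

### A. Weak couplings

Let $\lambda\ge1$ be the largest eigenvalue of $\Xi$, and let $z$ be a standard Gaussian.

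**Corollary 1.** *If $\gamma\lambda\le1$, then*
$$\begin{aligned}\mathcal L=HM+\frac{\gamma}{4N}\operatorname{tr}\Xi^2+\min_{u\in[-1,1]^N}\max_{q\in[0,1]}\Big\{&\frac1{nN}\sum_i\ln\mathbb E\big[2\cosh(H+\gamma u\cdot\tau_i+\sqrt{\gamma q}\,z)\big]^{-N}\\&+\frac\gamma2|u|^2-\frac{\gamma N}4q^2-\frac\gamma4(1-q)^2\Big\}.\end{aligned}\tag{7}$$
*If also $H=0$, then*
$$\mathcal L=-\ln2+\frac\gamma{4N}\sum_{a\ne a'}\Xi_{aa'}^2.\tag{8}$$

*Proof.* For the lower bound in Eq. (7), take $Q_{kl}=q$ and $\zeta_k\equiv1$, and put $u=\sum_kx_ku_k/N$. Since $(\ln\cosh)''\le1$, replacing every $u_k$ by $u$ raises the first term of Eq. (4) by at most
$$\frac{\gamma^2}2\sum_kx_k(u_k-u)^\top\Xi(u_k-u)\le\frac\gamma2\sum_kx_k|u_k-u|^2.$$
It lowers $\frac\gamma2\sum_k x_k|u_k|^2$ by exactly the right side.

For the upper bound take $K=1$. At a maximizer, Lemma 3 in Appendix C gives $\Gamma(q)=q$. Since $\gamma\le1$, we have $\Gamma'<1$ on $(q,1]$, and the same lemma forces $\zeta=1$ on $[q,1]$. This proves Eq. (7).

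Let $H=0$. Taking $q=0$ and using $\ln\cosh y\le y^2/2$ gives the lower bound in Eq. (8). At $u=0$, a maximizer satisfies $q=\mathbb E_\rho\tanh^2(\sqrt{\gamma q}\,z)$, where $\rho$ is the Gaussian tilted by a decreasing function of $|z|$. If $q>0$, the right side is less than $\gamma q\le q$. Hence $q=0$, which gives the upper bound. ∎

As a check, fix the column law and put $m=\tanh H$ and $\bar\tau=\frac1n\sum_i\tau_i$. As $\gamma\to0$ the optimizers in Eq. (7) tend to $u=m\bar\tau$ and $q=m^2$. The coefficient of $\gamma$ is therefore
$$\frac{\operatorname{tr}\Xi^2}{4N}-\frac{m^2|\bar\tau|^2}2+\frac{(N+1)m^4-1}4,$$
which is the large-$n$ limit of the first-order coefficient in Ref. [3].

Equation (8) shows a limitation of such expansions. If two data points are not orthogonal, $\mathcal L(0,\gamma)$ increases linearly up to $\gamma=1/\lambda$, and all its higher Taylor coefficients vanish. Yet $\mathcal L\le0$ for every $\gamma$, as one sees by repeating the columns and applying Theorem 1. So the linear law must break down, and the Taylor series contains no trace of where the maximum lies.

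### B. Limits of the simplifications

*One class is not enough in general.* Take $N=1$, $H=0$ and $\gamma>1$. By gauge symmetry $\mathcal L=-\ln2$. With $K=1$, $\tau_i=1$ and, by symmetry, $u\ge0$, the choice $Q=u$, $\zeta\equiv1$ gives exactly $-\ln2$.

If $K=1$ attained the infimum, this choice would be a maximizer for some $u$. Lemma 3 would then give $u=\mathbb E\tanh^2(\sqrt{\gamma u}\,z)$ and $\gamma\mathbb E\cosh^{-4}(\sqrt{\gamma u}\,z)\le1$. For $u>0$ this contradicts the strict Gaussian Poincaré inequality, and for $u=0$ it contradicts $\gamma>1$.

*The size $N$ must be restricted.* Take each row of an $n\times n$ Hadamard matrix twice, so that $N=2n$, and let $H=0$. The energies of the data sum to zero and the partition function of Eq. (1) is at least $2^n$. Thus $L_{\rm EB}\le-\ln2$. Equation (8) instead gives $\mathcal L=-\ln2+\gamma/4$ for $\gamma\le1/2$.

### C. Hidden variables

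Let $N$ be fixed and let $n_h$ of the $n$ spins be hidden. The evidence is a sum over the hidden columns. Their empirical law $p$ takes polynomially many values, each realized in $\exp(n_h\,\mathrm{Ent}(p)+O(\ln n))$ ways. Theorem 1 therefore gives
$$L_{\rm EB}=\max_p\Big[\mathcal L_p+\frac{n_h}{nN}\mathrm{Ent}(p)\Big]+o(1),$$
where $\mathcal L_p$ is Eq. (5) for the completed data and $\mathrm{Ent}$ is the Shannon entropy.

## V. SUMMARY AND DISCUSSIONS

We have identified the empirical Bayes likelihood function to leading order, at every temperature and for arbitrary datasets with $N\le n^\theta$, $\theta<1/6$. In this range the Gaussian and Laplace priors give the same function.

Three problems remain. First, we do not know where the formula fails between $N=n^{1/6}$ and $N=2n$; the exponent $1/6$ comes from our estimates. Second, the error has no explicit rate. When $\mathcal L$ is flat in $\gamma$, as in Eq. (8) for orthogonal data, the estimate is decided by smaller terms. Third, restricted Boltzmann machines are not covered, because the interpolation in Sec. III B loses its sign for bipartite couplings.

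## APPENDIX A: STANDARD TOOLS

**Parisi equation** [14,15]. We have
$$0\le\Phi_\zeta-\ln2\cosh x\le\gamma/2,\qquad|\Phi_x|<1,\qquad0<\Phi_{xx}\le1.$$
Higher $x$-derivatives are bounded, and Eq. (3) holds with one-sided time derivatives. The solution is convex in $\zeta$. Both $\Phi$ and $\Phi_x$ are Lipschitz in $(\zeta,t,x)$, with the $L^1$ norm on $\zeta$.

Start the diffusion $dy_t=\gamma\zeta\Phi_x\,dt+\sqrt\gamma\,dB_t$ at time $q$ from a random point $a$, and put $\Gamma(t)=\mathbb E\Phi_x(t,y_t)^2$. Then $\Gamma'=\gamma\mathbb E\Phi_{xx}(t,y_t)^2$ is continuous, and it is nondecreasing where $\zeta=0$. The derivative of $\mathbb E\Phi_\zeta(q,a)$ in the direction $\zeta'-\zeta$ is $\frac\gamma2\int_q^1\Gamma(t)(\zeta'-\zeta)(t)\,dt$.

**Cascades** [12, Ch. 2]. A step function $\zeta$ on $[q,1]$ defines a Ruelle cascade with weights $\omega_\alpha$ and overlaps $r_{\alpha\alpha'}\in[q,1]$, with $r_{\alpha\alpha}=1$. Let $z_i(\alpha)$ and $Y(\alpha)$ be independent Gaussian fields with covariances $\gamma(r-q)$ and $\frac{\gamma n}2(r^2-q^2)$. Then
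$$\mathbb E\ln\sum_\alpha\omega_\alpha\prod_i2\cosh(a_i+z_i(\alpha))=\sum_i\Phi_\zeta(q,a_i),\qquad\mathbb E\ln\sum_\alpha\omega_\alpha e^{Y(\alpha)}=\frac{\gamma n}2\int_q^1t\zeta\,dt.\tag{A1}$$
An exchangeable Gram array satisfying the Ghirlanda–Guerra identities has nonnegative entries and is ultrametric. Its law is determined by the law $\zeta$ of one entry, and it is a limit of cascade arrays. Averages such as those in Eq. (A1) are continuous functionals of the law of the array [12, Theorem 1.3].

**Log-concave measures.** Let $\mathbb Q\propto e^{-V}$ with $V$ smooth and convex. For any $\mathbb Q'$ there is a coupling of $g\sim\mathbb Q$ and $g'\sim\mathbb Q'$ such that [16]
$$\mathbb E\big[V(g')-V(g)-\nabla V(g)\cdot(g'-g)\big]\le\mathrm{KL}(\mathbb Q'\|\mathbb Q).\tag{A2}$$
Take $\mathbb Q$ standard Gaussian and $\mathbb Q'\propto e^{-f}\mathbb Q$, with $f$ convex and Lipschitz. The tangent inequality for $f$ then gives
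$$\ln\mathbb Ee^{-f}\le-\mathbb Ef+\tfrac12\mathbb E|\nabla f|^2.\tag{A3}$$
A law that is log-concave relative to the standard Gaussian is a 1-Lipschitz image of it [17]. By Prékopa's theorem, its marginals are also log-concave relative to the Gaussian.

## APPENDIX B: CAVITY BOUND

### 1. Perturbation and stability

A *base* is a deterministic positive measure on $\{-1,+1\}^m$. Write $\hat\sigma=\sigma/\sqrt m$ and $g_p(\sigma)=\mathbf g_p\cdot\hat\sigma^{\otimes p}$, with independent standard Gaussian tensors $\mathbf g_p$. Let
$$\pi(\sigma)=s\sum_{p\ge1}2^{-p}w_pg_p(\sigma),$$
where the $w_p$ are independent and uniform on $[1,2]$.

Let $G$ be the base reweighted by $e^\pi$ and normalized, with average $\langle\cdot\rangle$. The symbol $\mathsf E$ averages over $w$ and $\mathbf g$. At fixed $w$, let $\zeta$ be the law of the overlap $R_{12}$ under $\mathbb E_{\mathbf g}G^{\otimes2}$. We use the same letter for its distribution function on $[0,1]$.

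For large $s$ and every base, $\mathsf E\langle|g_p-\mathbb E_{\mathbf g}\langle g_p\rangle|\rangle\le C_p\sqrt s$ [12, Sec. 3.2]. Integration by parts then gives
$$\Big|\mathsf E\Big\langle f\cdot\Big(lR_{1,l+1}^p-\sum_{j=2}^lR_{1j}^p-\int r^pd\zeta\Big)\Big\rangle\Big|\le\frac{C_p}{\sqrt s}\tag{B1}$$
for every function $f(w,\sigma^1,\dots,\sigma^l)$ bounded by one.

**Lemma 1.** *Let $\phi=y\cdot\hat\sigma^{\otimes p}$ with $p\in\{1,2\}$ and a deterministic tensor $y$ of Euclidean norm $|y|$. Let $G,G'$ come from two bases with the same perturbation, and put $\kappa=\mathsf E\,\mathrm{KL}(G\|G')$. Then:*

*(a) $\mathsf E\operatorname{Var}_G\phi\le4|y|^2/s$ and $\mathsf E\ln\langle e^{\phi-\langle\phi\rangle}\rangle\le2|y|^2/s$.*

*(b) $\mathsf E|\langle\phi\rangle-\langle\phi\rangle'|\le4|y|\sqrt{\kappa/s}$.*

*(c) For each $j\ge1$ and large $s$, $\mathsf E|\int r^jd(\zeta-\zeta')|\le C_j(1+\kappa)/s$.*

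*Proof.* At fixed $w$,
$$s2^{-p}w_p\,\mathbb E\operatorname{Var}_G\phi=\mathbb E[(y\cdot\mathbf g_p)\langle\phi\rangle]\le|y|^2.$$
This holds for every base, including those tilted by $e^{t\phi}$, and integrating twice in $t$ proves (a).

For any function $\phi$, the entropy inequality gives
$$|\langle\phi\rangle-\langle\phi\rangle'|\le\mathrm{KL}(G\|G')+\sum_\pm\ln\big\langle e^{\pm(\phi-\langle\phi\rangle')}\big\rangle'.\tag{B2}$$
Apply this to $t\phi$, use (a), and optimize over $t$ to obtain (b).

For (c), apply Eq. (B2) to $g_j$. Let $\chi(t)$ be the $\mathbf g$-averaged free energy of $G'$ as a function of $t=s2^{-j}w_j$. It is convex, with $\chi'(t)=t(1-\int r^jd\zeta')\in[0,2t]$. The $\mathbf g$-average of each logarithm in Eq. (B2) is at most $\chi'(t+1)-\chi'(t-1)$, whose average over $w_j$ is at most $C$. Since $\mathbb E_{\mathbf g}\langle g_j\rangle=t(1-\int r^jd\zeta)$, part (c) follows. ∎

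### 2. Adding one spin

**Lemma 2.** *There is a bounded nondecreasing function $\epsilon$, with $\epsilon(0+)=0$, that has the following property. Take any base, any deterministic orthogonal projection $P$ of rank at most $d$ with $d\ge1$, any $a\in\mathbb R$ and any $y\in\operatorname{ran}P$. Put*
$$v=P\langle\hat\sigma\rangle,\qquad z(\sigma)=\sqrt\gamma\,\eta\cdot P^\perp\hat\sigma,\qquad\epsilon=\epsilon\big((d+|y|^2)/s\big).$$
*Then*
$$\mathsf E\,\mathbb E_\eta\ln\big\langle2\cosh(a+y\cdot\hat\sigma+z(\sigma))\big\rangle\ge\mathsf E\,\Phi_\zeta(|v|^2,a+y\cdot v)-\epsilon,\qquad\mathsf E\int_0^{|v|^2}\zeta(t)\,dt\le\epsilon.$$

*Proof.* By Jensen's inequality, the first bound always holds with $\epsilon=\gamma/2$, and the second holds with $\epsilon=1$. It suffices to show that the errors vanish along a subsequence of any sequence with $(d+|y|^2)/s\to0$. We may assume that $\gamma$ converges.

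By Lemma 1(a), both $P\hat\sigma-v$ and $y\cdot(\hat\sigma-v)$ tend to zero in mean square. Put $\beta=a+y\cdot v$ and $\mathcal W=2\cosh(\beta+z)$. Jensen's inequality under the measure $\mathcal WG/\langle\mathcal W\rangle$, together with $\mathbb E_\eta[\mathcal W(\sigma)/\langle\mathcal W\rangle]\le C$, bounds the left side of the first claim from below by $\mathsf E\mathbb E_\eta\ln\langle\mathcal W\rangle-o(1)$.

Let $t=\tanh\beta$ and $q=|v|^2$. Pass to a subsequence on which $(t,q,\zeta,(R_{ll'}))$ converges in law. Up to vanishing errors, $t$ and $q$ equal the functions $\tanh(a+y\cdot\hat\sigma^1)$ and $|P\hat\sigma^1|^2$ of one replica. Also $\zeta$ is a function of $w$. Hence continuous functions of $(t,q,\zeta)$ can be inserted in Eq. (B1). Conditionally on $(t,q,\zeta)$, the limiting array therefore satisfies the Ghirlanda–Guerra identities with overlap law $\zeta$.

The limiting covariance of $z$ is $\gamma(R_{ll'}-q)$, so this array is positive semidefinite. If $\zeta([0,r])>0$ for some $r<q$, then with positive probability arbitrarily many replicas have all mutual overlaps at most $r$. This contradicts positive semidefiniteness. Thus $\zeta$ is carried by $[q,1]$, which proves the second bound.

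Finally,
$$\ln\langle\mathcal W\rangle-\ln2\cosh\beta=\ln\langle\cosh z+t\sinh z\rangle,$$
and the function being averaged lies between $e^{-|z|}$ and $e^{|z|}$. By continuity in the array and Eq. (A1), the mean converges to the mean of $\Phi_\zeta(q,\beta)-\ln2\cosh\beta$ under the limiting law. This last expression is a continuous function of $(t,q,\zeta)$, including at $t=\pm1$. The first bound follows. ∎

### 3. Proof of Proposition 2

Choose $s$ to be a power of $n$ with $b^3\ll s\ll n^{1/2}$, and let $d=\lceil b^2\rceil$. For an ordered list $I$ of $m$ distinct sites, define $\Lambda(I)$ as $\Lambda_m$ for the fields of those sites, with each $\ln Z$ replaced by the $\mathsf E$-average of its perturbed version. By Jensen's inequality this replacement changes the value by at most $Ns^2=o(nN)$.

Split the $m$-spin interaction as $X'+Y$, where
$$X'=\sqrt{\gamma(m-1)/2}\;\hat\sigma^\top g\hat\sigma,\qquad Y=\sqrt{\gamma/2}\;\hat\sigma^\top W\hat\sigma,$$
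and $g,W$ are independent standard Gaussian matrices. Let $G_k(I,g)$ and $F_k(I,g)$ be the perturbed Gibbs measure and the $\mathsf E$-averaged free energy for $X'$ with the $k$th field. Define the log-concave law
$$\mathbb Q_I(dg)\propto\exp\Big(-\frac{|g|^2}2-\sum_kx_kF_k(I,g)\Big)dg.$$

Now add a spin $\varepsilon$ at a site $i\notin I$. The covariance of the new interaction is within $C/m$ of that of $X'+\sqrt\gamma\,\varepsilon\,\eta\cdot\hat\sigma$. The covariance of the perturbation changes by at most $Cs^2/m$. Gaussian interpolation gives
$$\Lambda(I,i)-\Lambda(I)\le\ln\mathbb Q_I[A_i]-\ln\mathbb Q_I[B]+\frac{CN(b+s^2)}m,\tag{B3}$$
where
$$A_i=\mathbb E_\eta e^{-f},\qquad f(\eta)=\sum_kx_k\mathsf E\ln\big\langle2\cosh(h_{ik}+\sqrt\gamma\,\eta\cdot\hat\sigma)\big\rangle_k,$$
$$B=\mathbb E_W\exp\Big(-\sum_kx_k\mathsf E\ln\langle e^Y\rangle_k\Big).$$

To each $(I,g)$ we attach a structure. Let $T=\sum_kx_k\mathsf E\langle\hat\sigma\hat\sigma^\top\rangle_k$, which has trace $N$. Let $P$ project on its top $\min(d,m)$ eigenvectors, so that $\|P^\perp TP^\perp\|_{\rm op}\le N/d$. Put $v_k=P\langle\hat\sigma\rangle_k$, and let $\nu(I,g)$ be the sum over $k$ of $x_k$ times the law of $(k,v_k,\zeta_k)$ under $\mathsf E$.

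**Step 1: the factor $B$.** Shift $W$ by $-\sqrt{\gamma/2}\,T$ and apply Jensen's inequality. With $\phi=\frac\gamma2\hat\sigma^\top T\hat\sigma$ and the Frobenius norm $|T|\le b$,
$$\ln B\ge-\frac\gamma4|T|^2-\sum_kx_k\mathbb E_W\mathsf E\ln\langle e^{Y-\phi}\rangle_k.$$
For $t\in[0,1]$, tilting a base by $e^{\sqrt tY}$ has $\mathbb E_W\kappa\le\gamma/4$. Integration by parts in $W$ and Lemma 1(c) give
$$\mathbb E_W\mathsf E\ln\langle e^Y\rangle_k=\frac\gamma4\Big(1-\mathsf E\int r^2d\zeta_k\Big)+o(1)\le\frac\gamma2\mathsf E\int_{|v_k|^2}^1t\zeta_k\,dt+o(1),$$
where the inequality uses the second bound of Lemma 2.

By Lemma 1(a) and (b), the additional factor $e^{-\phi}$ contributes at most $-\mathsf E\langle\phi\rangle_k+o(1)$. Moreover $\sum_kx_k\mathsf E\langle\phi\rangle_k=\frac\gamma2|T|^2$. Since $PTP\succeq\int vv^\top d\nu\succeq0$, we have $|T|^2\ge\iint(v\cdot v')^2d\nu\,d\nu$. Therefore
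$$\ln B\ge U(\nu(I,g))-o(N).\tag{B4}$$

**Step 2: coupling two posteriors.** Let $I'$ differ from $I$ in at most one position; it may contain $i$. We claim that
$$\ln\mathbb Q_I[A_i]\le\mathbb Q_{I'}\big[\psi(\nu(I',g),h_i)\big]+o(N),\qquad h_i=(h_{ik})_k.\tag{B5}$$
Let $\mathbb Q''\propto A_i\mathbb Q_I$, so that $\ln\mathbb Q_I[A_i]\le\mathbb Q''[\ln A_i]$. Since $f\ge0$ and $\mathbb E_\eta f\le CNb$, we have $-CNb\le\ln A_i\le0$. Changing one field changes each $F_k$ by at most $2b$. Hence $\mathrm{KL}(\mathbb Q''\|\mathbb Q_{I'})\le CNb$.

Couple $g\sim\mathbb Q_{I'}$ and $g''\sim\mathbb Q''$ by Eq. (A2). The remainder
$$F_k(I',g'')-F_k(I',g)-\nabla F_k(I',g)\cdot(g''-g)$$
equals $\mathsf E\,\mathrm{KL}(G_k(I',g)\|G_k(I',g''))$. Put $G_k=G_k(I',g)$, $G_k''=G_k(I,g'')$ and $\kappa_k=\mathsf E\,\mathrm{KL}(G_k\|G_k'')$. The changed field adds at most $4b$ to each divergence, so
$$\mathbb E\sum_kx_k\kappa_k\le CNb.\tag{B6}$$

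**Step 3: the factor $A_i$.** Fix $(g,g'')$. Take $P$ and $\nu$ from $(I',g)$, and take $f$ from $(I,g'')$. Let $\rho$ be the law of $P\eta$ when the Gaussian is tilted by $e^{-f}$. Its relative entropy $\mathrm{KL}(\rho)$ with respect to the Gaussian is at most $CNb$. By Eq. (A2), $y=\sqrt\gamma P\eta$ satisfies $\mathbb E_\rho|y|^2\le Cb^2$.

Let $\mathbb E_\perp$ average over an independent standard Gaussian $P^\perp\eta$. Since $f$ is convex, Eq. (A3) gives
$$\ln A_i\le\mathbb E_\rho\mathbb E_\perp\Big[-f+\tfrac12|P^\perp\nabla f|^2\Big]-\mathrm{KL}(\rho).\tag{B7}$$

To bound the gradient, let $G_k'''$ be $G_k''$ reweighted by the hyperbolic cosine in $f$. Then $\kappa_k'=\mathsf E\,\mathrm{KL}(G_k''\|G_k''')$ satisfies $\mathbb E_\perp\kappa_k'\le2|y|+C$. The Cauchy–Schwarz inequality and two applications of Lemma 1(b) give
$$|P^\perp\nabla f|^2\le\gamma N\sup_{|e|=1,\,Pe=0}\sum_kx_k\mathsf E\langle(e\cdot\hat\sigma)^2\rangle_k'''\le\gamma N\Big[\frac Nd+\frac4{\sqrt s}\sum_kx_k\big(\sqrt{\kappa_k}+\sqrt{\kappa_k'}\big)\Big].$$
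By Eq. (B6), the mean of the bracket is $O(1/b+\sqrt{b^3/s})=o(1)$.

Next, Lemma 2 bounds $\mathbb E_\perp f$ from below by
$$\sum_kx_k\mathsf E\,\Phi_{\zeta_k''}(|v_k''|^2,h_{ik}+y\cdot v_k''),\qquad v_k''=P\langle\hat\sigma\rangle_k'',$$
up to an error of mean $o(N)$. We remove the double primes using Lemma 1. Applied to $y\cdot\hat\sigma$ and $|P\hat\sigma|^2$, it gives
$$\mathsf E|y\cdot(v_k-v_k'')|\le4|y|\sqrt{\kappa_k/s},\qquad\mathsf E\big||v_k|^2-|v_k''|^2\big|\le4\sqrt{d\kappa_k/s}+8d/s.$$
By Eq. (B6), the weighted sums of these errors have mean $O(N\sqrt{b^3/s})$. Lemma 1(c) and polynomial approximation give $\mathbb E\sum_kx_k\mathsf E\|\zeta_k-\zeta_k''\|_1=o(N)$.

Thus, up to errors of mean $o(N)$, Eq. (B7) is at most
$$-\mathbb E_\rho\int\Phi_\zeta(|v|^2,h_{ik}+y\cdot v)\,d\nu-\mathrm{KL}(\rho)\le\psi(\nu,h_i).$$
This proves Eq. (B5).

**Step 4: averaging over the sites.** We use a replace-one argument familiar from learning theory [18]. Choose the list $I'$ uniformly, and independently choose $i$ uniformly among all $n$ sites. If $i\notin I'$, set $I=I'$. Otherwise obtain $I$ by replacing the entry $i$ with a uniform site outside $I'$. Then $(I,i)$ is a uniform list of $m+1$ distinct sites, and $I$ has the same law as $I'$.

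By Eqs. (B4) and (B5) and Jensen's inequality,
$$\mathbb E\big[\ln\mathbb Q_I[A_i]-\ln\mathbb Q_I[B]\big]\le\mathbb E\,\mathbb Q_{I'}\Big[\frac1n\sum_i\psi(\nu,h_i)-U(\nu)\Big]+o(N)\le\sup_\nu\mathcal P_\mu(\nu)+o(N),$$
uniformly in $m$. Sum Eq. (B3) over $1\le m<n$. Its error terms total $O(N(b+s^2)\ln n)=o(nN)$. The one-site value and $\sup_\nu\mathcal P_\mu$ are both $O(Nb)$, so the starting term is negligible. ∎

## APPENDIX C: ONE ORDER PARAMETER PER CLASS

Here $K$ and the weights are fixed.

### 1. Existence of a maximizer

Take a maximizing sequence of finitely supported structures. We may set $\zeta=0$ below $|v|^2$, and rotate so that $\int v\otimes v\,d\nu$ is diagonal with decreasing entries. Let $P_d\nu$ be obtained by keeping the first $d$ coordinates of $v$.

Averaging $\Phi_\zeta(|v|^2,a_c)$ over the remaining coordinates of $\eta$ gives the corresponding term for $P_d\nu$. The squared gradient of $F$ in those coordinates is at most $\gamma N^2/d$. Also $U(P_d\nu)\le U(\nu)$. By Eq. (A3),
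$$\mathcal P_\mu(\nu)\le\mathcal P_\mu(P_d\nu)+\frac{\gamma N^2}{2d}.$$
Structures are weakly compact when the ball of $\ell^2$ carries the coordinatewise topology, and $\mathcal P_\mu(P_d\nu)$ is continuous for this topology. Taking a limit point and then $d\to\infty$ yields a maximizer.

### 2. Optimality conditions

Let $\nu$ be a maximizer. Define a law $\rho$ by drawing $h\sim\mu$ and then drawing $\eta$ from the Gaussian tilted by $e^{-F}$. For $c=(k,v,\zeta)$ put $q=|v|^2$ and $m_c=\partial_x\Phi_\zeta(q,a_c)$. Let $\Gamma_c$ be the function of Appendix A, with starting point $a_c$ under $\rho$. Supports refer to the norm topology on $v$ and the $L^1$ topology on $\zeta$. In these topologies $c\mapsto m_c\in L^2(\rho)$ is continuous.

**Lemma 3.** *For $c,c'$ in the support of $\nu$, $\mathbb E_\rho m_cm_{c'}=v\cdot v'$. In particular $\Gamma_c(q)=q$. For $\nu$-almost every $c$, the measure $\zeta$, with its mass below $q$ moved to $q$, is carried by the minimizers on $[q,1]$ of*
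$$\Theta_c(r)=\int_r^1(\Gamma_c(t)-t)\,dt,$$
*and $\gamma\mathbb E_\rho\Phi_{xx}(q,a_c)^2\le1$.*

*Proof.* Put $D(c,c')=v\cdot v'-\mathbb E_\rho m_cm_{c'}$. Replace $v$ by $(\sqrt{1-t}\,v,\sqrt t\,m_c)\in\ell^2\oplus L^2(\rho)$, which changes the Gram kernel by $-tD$. By Gaussian interpolation and Eq. (3), the right derivative of $\mathcal P_\mu$ at $t=0$ is
$$\frac\gamma2\iint D^2\,d\nu\,d\nu+\frac\gamma2\int\zeta(q\pm)D(c,c)^2\,d\nu,$$
where the side of the limit is the direction in which $q$ moves. This derivative cannot be positive. Hence $D=0$ almost everywhere, and by continuity on the whole support.

Next, on an arbitrary measurable set of atoms, vary $\zeta$ toward the point mass at $\max(r,q)$, with $r$ rational. The derivative formula of Appendix A gives $\int\Theta_c\,d\zeta\le\min\Theta_c$ for almost every $c$. This is the claim about minimizers.

Let $q_1\ge q$ be the smallest point of the support of $\zeta$, and suppose $\Gamma_c'(q)>1$. Since $\Gamma_c'$ is nondecreasing on $[q,q_1]$, we get $\Gamma_c(q_1)\ge q_1$ and $\Gamma_c'(q_1)>1$. As $\Gamma_c(1)<1$, we have $q_1<1$. Then $\Theta_c$ decreases strictly just to the right of $q_1$, a contradiction. ∎

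### 3. Proof of Proposition 3

Both sides are continuous under convolution of $\mu$ with a Gaussian of small variance, and under truncation. We may therefore assume that $\mu$ has Gaussian tails and a positive density on $\mathbb R^K$. Choose fields bounded by $\ln n$ whose empirical laws converge to $\mu$ in Wasserstein distance. By Propositions 1 and 2, $\Lambda_n/n\to\mathcal P_\mu(\nu)$ for a maximizer $\nu$.

**Step 1: equal magnetizations.** Split class $k$ into sets $E_+$ and $E_-$ of positive mass, and let $\phi$ be bounded and Lipschitz. Give the two parts the fields $h_k\pm t\phi(h)/\nu(E_\pm)$.

Because $\ln Z$ is convex in the field, the split does not increase $\Lambda_n$. Proposition 1, applied to the split model, shows that its functional at $\nu$ is at most $\mathcal P_\mu(\nu)$. The derivative at $t=0$ must vanish. So $\mathbb E_\rho[\phi(h)m_c]$ has the same average over $E_+$ and over $E_-$. It follows that $\mathbb E_\rho[m_c\mid h]$ depends only on the class of $c$, for $c$ in the support.

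**Step 2: conditioning on the common part.** Let $\mathcal H_1$ be the closed span of the differences $v-v'$ between support points of the same class. Write $v=v_k^0+w$, with $w\in\mathcal H_1$ and $v_k^0\perp\mathcal H_1$. The vector $v_k^0$ depends only on the class. Let $\eta_1$ and $\eta_0$ be the components of $\eta$ along $\mathcal H_1$ and its orthogonal complement, and put $\beta_k=h_k+\sqrt\gamma\,\eta_0\cdot v_k^0$.

Both $F$ and $m_c$ are functions of $(\beta,\eta_1)$. For $c,c'$ in the same class, set
$$\Delta(\beta)=\mathbb E_{\eta_1}\big[(m_c-m_{c'})e^{-F}\big].$$
This function is continuous, and it is integrable on $\mathbb R^K$ because $\Phi(t,x)\ge|x|$. By Step 1, its convolution with the Gaussian law of $\beta-h$ vanishes almost everywhere. The Fourier transform of a Gaussian has no zeros, so $\Delta=0$. Hence $\bar m_k=\mathbb E_\rho[m_c\mid h,\eta_0]$ also depends only on the class.

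**Step 3: the remaining part vanishes.** By Lemma 3, $v\mapsto m_c$ extends to a linear isometry $\iota$ from the closed span of the support vectors into $L^2(\rho)$. By Step 2, $\bar m_k$ is orthogonal to $\iota\mathcal H_1$. Thus
$$\|\bar m_k\|^2=\mathbb E_\rho[\bar m_km_c]=\mathbb E_\rho[\bar m_k\,\iota v_k^0]\le\|\bar m_k\|\,|v_k^0|,$$
and consequently
$$\mathbb E_\rho\operatorname{Var}(m_c\mid h,\eta_0)=|v|^2-\|\bar m_k\|^2\ge|w|^2.\tag{C1}$$

Suppose $w\ne0$. Since $F$ is convex in $\eta$, the conditional law of $\eta\cdot w/|w|$ is a 1-Lipschitz image of a standard Gaussian. As a function of that Gaussian, $m_c$ is bounded and nonconstant, hence not affine. The Gaussian Poincaré inequality is therefore strict. With Lemma 3 it gives, for almost every such $c$,
$$\mathbb E_\rho\operatorname{Var}(m_c\mid h,\eta_0)<\gamma|w|^2\,\mathbb E_\rho\Phi_{xx}(q,a_c)^2\le|w|^2.$$
This contradicts Eq. (C1). So $v=v_k^0$ almost everywhere.

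Finally, replace the functions $\zeta$ in each class by their average. This leaves $U$ unchanged, and it does not increase $F$ because $\Phi_\zeta$ is convex in $\zeta$. The resulting maximizer has one atom per class. The maximum over $(Q,\zeta)$ is attained for every $\mu$ by compactness. ∎
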